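# On the excess mean integrated squared error of a kernel density estimator for dependent data: exact conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mielniczuk (1997), extending Hall and Hart (1990), gave sufficient conditions under which long-range dependence adds a bandwidth-free term to the mean integrated squared error (MISE) of a kernel density estimator. For any stationary sequence with a square integrable marginal density, we give necessary and sufficient conditions for such a decomposition, in a strict and in a first-order form, to hold for all compactly supported kernels of bounded variation. For the first-order form, a single standard kernel decides the matter for all of them. For regularly varying dependence we replace Mielniczuk's assumptions by a scale of $L^p$ conditions with sharp rates. The first-order form is then obtained for Borel transforms of Gaussian sequences and of moving averages with smooth innovations, under integrability conditions on the transform. For moving average coefficients of order $k^{-(1+\theta)/2}$, $0<\theta<1$, an innovation moment of order $4/(1+\theta)$ suffices for every transform with a density in some $L^s$, $s>2$, and no lower order does.

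*Keywords:* Kernel estimator; Long-range dependence; Mean integrated squared error; Subordinated process; Tauberian theorem

## 1. Introduction

Let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary real sequence whose marginal density $f$ belongs to $L^2(\mathbb R)$. We estimate $f$ by

$$\hat f_n(x)=\frac1{nb}\sum_{i=1}^nK\Big(\frac{x-X_i}{b}\Big).\tag{1.1}$$

A *kernel* $K$ is a bounded function with compact support and $\int K=1$. After rescaling $b$, we may suppose that the support lies in $[-\frac12,\frac12]$. Let $\hat f_n^0$ be the same estimator computed from $n$ independent observations with density $f$. The cost of dependence is

$$\Delta_n(b)=\operatorname{MISE}(\hat f_n)-\operatorname{MISE}(\hat f_n^0).$$

Hall and Hart (1990) discovered that, for moving averages, this cost is to first order $\operatorname{Var}(\bar X_n)\int f'^2$, whatever the bandwidth. Mielniczuk (1997) freed the result from the linear model. Following Giraitis et al. (1996), he wrote the density of $(X_0,X_j)$ as

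$$f_j(s,t)=f(s)f(t)+r(j)f'(s)f'(t)+h_j(s,t),\tag{1.2}$$

where $r$ is the covariance function. With $\kappa_j$ the Fourier transform of $h_j$, he considered the conditions

A1. $\int|\kappa_j(t,-t)|\,dt\le C|r(j)|^\varepsilon$;

A2. $|h_j(s,t)|\le|r(j)|^\varepsilon g_0(s)g_0(t)$ for some $g_0\in L^2$.

His Theorem 1 assumes $f'\in L^1\cap L^2$ and $r(j)=L(j)j^{-\theta}$, with $0<\theta<1$ and $L$ slowly varying. It states that either condition with $\varepsilon>1$ gives

$$\Delta_n(b)=w_n+o(w_n),\tag{1.3}$$

where $w_n=\operatorname{Var}(\bar X_n)\int f'^2$.

We allow any sequence $w_n\ge0$ not depending on $b$, and call (1.3) the *strict form* of the decomposition. The *first-order form* is

$$\Delta_n(b)=w_n+o\Big(w_n+\frac1{nb}\Big).\tag{1.4}$$

Limits are taken as $n\to\infty$ and $b\to0$ with no relation between the two, or equivalently along every sequence $b_n\to0$. Relation (1.4) says exactly that $\int\operatorname{Var}\hat f_n\sim\int\operatorname{Var}\hat f^0_n+w_n$. It therefore implies the Hall–Hart relation $\operatorname{MISE}(\hat f_n)\sim\operatorname{MISE}(\hat f_n^0)+w_n$.

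The other results on this question known to us give sufficient conditions within particular models. Hall et al. (1995) and Claeskens and Hall (2002) study functions of Gaussian processes. Wu and Mielniczuk (2002) find the limit laws of $\hat f_n$ for linear processes. Ould Haye and Philippe (2010) add a second-order term to (1.2) and verify an analogue of A1 for linear processes with cyclical memory.

In Section 2 we characterize both (1.3) and (1.4), without assuming moments, derivatives, bivariate densities or regular variation. We then determine how small the remainder in (1.2) has to be when it is measured in $L^p$, $1\le p\le\infty$. Mielniczuk's theorem is contained in the case $p=\infty$. Section 3 treats transforms of moving averages and of Gaussian sequences, which need not be monotone or continuous.

## 2. Main results

We write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$, $\omega$ for the Fourier transform of $K$, $K_b=b^{-1}K(\cdot/b)$ and $(g\otimes g)(s,t)=g(s)g(t)$. The letters $c,C$ denote positive constants. Let $X'$ be an independent copy of $X_0$, and put

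$$Q_n(u)=2\sum_{j=1}^{n-1}\Big(1-\frac jn\Big)\Big\{E\Big(1-\frac{|X_0-X_j|}u\Big)_+-E\Big(1-\frac{|X_0-X'|}u\Big)_+\Big\}.$$

This is the mean weighted number of neighbours of an observation within distance $u$, in excess of that number under independence. Consider the following conditions, as $n\to\infty$ and $u\to0$:

Q1. $Q_n(u)=nuw_n+o(nuw_n)$;

Q2. $Q_n(u)=nuw_n+o(1+nuw_n)$.

Call a kernel of bounded variation a *test kernel* if

$$\int_0^\infty|\omega(t)|^2t^{i\tau}\,dt\ne0\quad\text{for all }\tau\in\mathbb R.\tag{2.1}$$

The uniform, Epanechnikov, biweight and triweight kernels are test kernels (Remark 2.2).

**Theorem 1.** *Let $f\in L^2$ and $w_n\ge0$.*

(a) *Relation (1.3) holds for every kernel of bounded variation if and only if* Q1 *holds.*

(b) *Relation (1.4) holds for every kernel of bounded variation if and only if* Q2 *holds.*

(c) *If (1.4) holds for one test kernel, then* Q2 *holds.*

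We next give conditions that can be checked one lag at a time. Let $0\ne g\in L^1\cap L^2$, and let $\rho(j)=L(j)j^{-\theta}$, where $0<\theta<1$ and $L$ is slowly varying and ultimately positive. Define a signed measure $H_j$ by

$$P\{(X_0,X_j)\in ds\,dt\}=\{f(s)f(t)+\rho(j)g(s)g(t)\}\,ds\,dt+H_j(ds,dt).\tag{2.2}$$

Let $\eta_j$ be the image of $H_j$ under $(s,t)\mapsto|s-t|$, and set

$$\nu_p(j)=\sup_{0<u\le1}u^{1/p-1}|\eta_j|([0,u]),\qquad1\le p\le\infty .$$

The conditions are

B$_p$ ($1<p\le\infty$). $\ \nu_p(j)=o\big(j^{-1/p}\rho(j)^{1-1/p}\big)$ as $j\to\infty$;

B$_1$. $\ \sum_j\nu_1(j)<\infty$.

By Karamata's theorem,

$$v_n:=\frac2n\sum_{j=1}^{n-1}\Big(1-\frac jn\Big)\rho(j)\sim\frac{2\rho(n)}{(1-\theta)(2-\theta)}.$$

When $\rho=r$ we have $v_n\sim\operatorname{Var}(\bar X_n)$.

**Theorem 2.** *Suppose that $P(X_0=X_j)=0$ for $j\ge1$ and that* B$_p$ *holds for some $p\in[1,\infty]$. Then (1.4) holds for every kernel, with $w_n=v_n\|g\|^2$. If* B$_\infty$ *holds and all $\nu_\infty(j)$ are finite, then (1.3) holds as well.*

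Take $g=f'$ and $\rho=r$. Fourier inversion gives $\nu_\infty(j)\le\pi^{-1}\int|\kappa_j(t,-t)|\,dt$, and A2 gives $\nu_\infty(j)\le2\|g_0\|^2|r(j)|^\varepsilon$. Thus Theorem 2 contains Mielniczuk's theorem, with $o(r(j))$ in place of $|r(j)|^\varepsilon$.

For finite $p$, the remainder need not be integrable along the diagonal. Suppose that $H_j$ has density $h_j$ and is absolutely continuous with respect to $f\otimes f$. Hölder's inequality and the bound $P(|X_0-X'|\le u)\le2u\|f\|^2$ give

$$\nu_p(j)\le C\,\|h_j/(f\otimes f)\|_{L^p(f\otimes f)}.\tag{2.3}$$

The norm on the right cannot increase when the observations are transformed by a measurable map. One process shows that none of the rates in B$_p$ can be relaxed, even for this stronger norm.

**Theorem 3.** *For each $\theta\in(0,1)$ there is a stationary sequence with logistic marginal density and $r(j)\sim cj^{-\theta}$ which has the following properties. The remainder in (1.2) satisfies* A1 *and* A2 *with $\varepsilon=1$, and*

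$$\|h_j/(f\otimes f)\|_{L^p(f\otimes f)}=O\big(j^{-1/p}r(j)^{1-1/p}\big)\quad\text{for all }1\le p\le\infty.\tag{2.4}$$

*Nevertheless, (1.4) fails for every kernel and every sequence $w_n$.*

In the setting of (1.2), a bound $O(r(j)^\varepsilon)$ on the norm in (2.3) therefore guarantees (1.4) if and only if

$$\varepsilon>1+\frac{1-\theta}{p\theta}.$$

**Remark 2.1.** Conditions on $f_j-f\otimes f$ have long been used to show that dependence does not change the order of the variance. See Castellana and Leadbetter (1986) for the supremum norm, Bosq (1998) for $L^p$ norms combined with mixing, and Viennet (1997) for absolute regularity. The conditions B$_p$ concern what is left after the long-memory term has been removed.

**Proof of Theorem 1.** Let $\Lambda(x)=\int K(y)K(x+y)\,dy$. This function is even and continuous, vanishes outside $[-1,1]$, is bounded by $\|K\|^2$ and has integral 1. The two estimators have the same bias, so

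$$\Delta_n(b)=\frac2n\sum_{j=1}^{n-1}\Big(1-\frac jn\Big)\{E\Lambda_b(X_0-X_j)-E\Lambda_b(X_0-X')\}.\tag{2.5}$$

For the uniform kernel, $\Lambda(x)=(1-|x|)_+$ and $\Delta_n(b)=Q_n(b)/(nb)$. This proves necessity in (a) and (b).

If $K$ has bounded variation, the distributional derivative $\Lambda''$ is a convolution of two finite signed measures, and so is a finite signed measure. Integrating twice from the right gives

$$\Lambda(x)=\int_{(0,1]}(v-|x|)_+\,\Lambda''(dv),\qquad\int_{(0,1]}v^2\Lambda''(dv)=\int\Lambda=1 .$$

Substitution in (2.5) yields

$$\Delta_n(b)-w_n=\frac1{nb}\int_{(0,1]}v\,\{Q_n(bv)-nbvw_n\}\,\Lambda''(dv).$$

Since $bv\le b$, sufficiency in (a) and (b) follows.

For (c), let $V_n(t)=E|n^{-1}\sum_{j=1}^n(e^{itX_j}-Ee^{itX_j})|^2\ge0$. We have $\int\operatorname{Var}\hat f_n^0=\|K\|^2/(nb)+O(1/n)$. By Parseval's identity, (1.4) is therefore equivalent to

$$\frac1\pi\int_0^\infty|\omega(bt)|^2V_n(t)\,dt\sim w_n+\frac{\|K\|^2}{nb}.\tag{2.6}$$

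Assume (2.6) for a test kernel $K_1$ with transform $\omega_1$. Take any sequence of pairs $(n,b)$ with $n\to\infty$ and $b\to0$. It suffices to find a subsequence along which (2.6) holds for the uniform kernel. We may suppose that $w_n/\{w_n+(nb)^{-1}\}\to a\in[0,1]$. Define positive measures on $[0,\infty)$ by

$$M_n(A)=\frac1{\pi\{w_n+(nb)^{-1}\}}\int_{\{t\ge0:\ bt\in A\}}V_n(t)\,dt .$$

We have $|\omega_1|^2\ge\frac12$ on some interval $[0,c]$. Applying (2.6) with bandwidth $cb/S$ shows that, far enough along the sequence, $M_n([0,S])\le CS$ for all $S\ge1$. A subsequence of $M_n$ therefore converges vaguely to a measure $M$ obeying the same bound.

Every kernel of bounded variation satisfies $|\omega(t)|^2\le C/(1+t^2)$, and $\int_{t>S}t^{-2}M_n(dt)\le C/S$. Hence, for every such kernel,

$$\int|\omega(\lambda t)|^2M_n(dt)\to\int|\omega(\lambda t)|^2M(dt),\qquad\lambda>0.\tag{2.7}$$

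For $K_1$ the limit equals $a+(1-a)\|K_1\|^2/\lambda$, by (2.6) with bandwidth $\lambda b$. Letting $\lambda\to\infty$ gives $M(\{0\})=a$. Consequently

$$\int_{(0,\infty)}|\omega_1(\lambda t)|^2M(dt)=\frac{(1-a)\|K_1\|^2}\lambda=\frac{1-a}\pi\int_0^\infty|\omega_1(\lambda t)|^2dt.\tag{2.8}$$

Taking $\lambda=c/S$ shows that $M((0,S])\le CS$ for all $S>0$.

Let $\sigma$ be the image under $t\mapsto\log t$ of $t^{-1}\{M(dt)-(1-a)\pi^{-1}dt\}$ on $(0,\infty)$. Then $\sup_x|\sigma|([x,x+1])<\infty$. Put $k(x)=e^x|\omega_1(e^x)|^2$, so that $k(x)\le Ce^{-|x|}$. Equation (2.8) reads

$$\int k(x+y)\,\sigma(dy)=0,\qquad x\in\mathbb R .$$

By (2.1), the Fourier transform of $k$ has no real zeros. By Wiener's (1932) theorem, the translates of $k$ then span a dense subspace of $L^1$. If $\chi$ is continuous with compact support, the bounded continuous function $\chi*\sigma$ annihilates all these translates, and so vanishes. Thus $\sigma=0$, that is,

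$$M=a\delta_0+(1-a)\pi^{-1}dt.$$

Now (2.7) with $\lambda=1$ gives (2.6) along the subsequence for every kernel of bounded variation. □

**Proof of Theorem 2.** By (2.2) and (2.5),

$$\big|\Delta_n(b)-v_n\|K_b*g\|^2\big|\le\frac{2\|K\|^2}{nb}\sum_{j=1}^{n}|\eta_j|([0,b]).\tag{2.9}$$

Moreover $K_b*g\to g$ in $L^2$. To obtain (1.4), we must show that the sum in (2.9) is $o(1+nbv_n)$.

For each fixed $j$ we have $|\eta_j|([0,b])\to P(X_0=X_j)=0$. Under B$_1$, dominated convergence finishes the proof. Let $p>1$ and $\delta>0$. Choose $J$ so that $\nu_p(j)\le\delta j^{-1/p}\rho(j)^{1-1/p}$ for $j>J$. Since $1/p+\theta(1-1/p)<1$, Karamata's theorem gives, for large $n$,

$$\sum_{J<j\le n}|\eta_j|([0,b])\le C\delta\,(nbv_n)^{1-1/p}\le C\delta(1+nbv_n),$$

with $C$ independent of $\delta$. This proves (1.4).

When $p=\infty$, the middle expression is $C\delta\,nbv_n$. If all $\nu_\infty(j)$ are finite, the first $J$ terms contribute $O(b)=o(nbv_n)$, and (1.3) follows. □

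**Proof of Theorem 3.** We generate long memory by heavy-tailed renewals, as in Taqqu and Levy (1986). Partition $\mathbb Z$ into blocks by a stationary renewal process whose spacings equal $\ell$ with probability proportional to $\ell^{-2-\theta}$. The probability that $0$ and $j$ lie in one block of length $\ell$ is

$$q_{j\ell}=c(\ell-j)_+\ell^{-2-\theta}.$$

Thus $q_j=\sum_\ell q_{j\ell}$ is asymptotic to a positive multiple of $j^{-\theta}$.

Let $f(x)=e^{-x}(1+e^{-x})^{-2}$, so that $|f'|\le f\le\frac14$. Put $d_\ell=\lceil\ell^{1-\theta}\rceil$ and cut $\mathbb R$ into $2d_\ell$ consecutive intervals of equal $f$-mass. For $1\le i\le d_\ell$, let $\chi_{\ell i}$ equal $1$ on the $(2i-1)$th interval, $-1$ on the $2i$th, and $0$ elsewhere.

Attach to each block of length $\ell$ its own independent fair signs $\epsilon_0,\dots,\epsilon_{d_\ell}$. Given the blocks and signs, let the observations be independent, those in this block having density

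$$f+\frac12\Big(\epsilon_0f'+f\sum_{i=1}^{d_\ell}\epsilon_i\chi_{\ell i}\Big).$$

The sequence is stationary with marginal density $f$, and for $j\ge1$

$$f_j=f\otimes f+\frac{q_j}4f'\otimes f'+h_j^*,\qquad h_j^*=\frac14\sum_{\ell>j}q_{j\ell}\sum_i(f\chi_{\ell i})\otimes(f\chi_{\ell i}).$$

Bessel's inequality in $L^2(f)$ gives

$$\sum_i\Big(\int\psi\chi_{\ell i}f\Big)^2\le d_\ell^{-1}\int\psi^2f.\tag{2.10}$$

Apply this with $\psi(x)=x$. Since $\int xf'=-1$ and $q_j/d_j=O(1/j)$, we obtain $r(j)=q_j/4+c_j$ with $0\le c_j\le C/j$. Hence $h_j=h_j^*-c_jf'\otimes f'$.

The function $\sum_i\chi_{\ell i}\otimes\chi_{\ell i}$ has modulus at most 1 and is supported on a set of $f\otimes f$-mass $1/d_\ell$. The norm in (2.4) is therefore at most $q_jd_j^{-1/p}+C/j$. This proves (2.4), and also A2 with $\varepsilon=1$. Parseval's identity gives

$$\int|\kappa_j(t,-t)|\,dt\le2\pi\big(q_j\|f\|^2/4+c_j\|f'\|^2\big),$$

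which is A1 with $\varepsilon=1$.

Put $T_\ell(b)=\sum_i\|K_b*(f\chi_{\ell i})\|^2$. By (2.5),

$$\Delta_n(b)=v_n\{\|f'\|^2+o(1)\}+\frac1{2n}\sum_{j<n}\Big(1-\frac jn\Big)\sum_\ell q_{j\ell}T_\ell(b)+O\Big(\frac{\log n}n\Big).\tag{2.11}$$

Applying (2.10) to $\psi=K_b(x-\cdot)$ and integrating in $x$ gives $T_\ell(b)\le\|K\|^2/(bd_\ell)$. For $b=1/\log n$, the middle term of (2.11) is thus $O(n^{-1}\log^2n)$. So (1.4) can hold only with $w_n\sim v_n\|f'\|^2$.

Now take $b=1/d_{2n}$, for which $v_n+(nb)^{-1}=O(n^{-\theta})$. If $\ell\le2n$, the cut points are at least $2b$ apart, because $f\le\frac14$. At every point farther than $b/2$ from all cut points, one of the functions $K_b*(f\chi_{\ell i})$ equals $\pm K_b*f$. For large $n$ such points fill at least a quarter of $[0,1]$, and $K_b*f\to f$ uniformly. Hence $T_\ell(b)\ge c$ for $\ell\le2n$.

Finally, $\sum_{n\le\ell\le2n}q_{j\ell}\ge cn^{-\theta}$ for $j\le n/2$. The middle term of (2.11) is therefore at least $cn^{-\theta}$, which contradicts (1.4). □

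**Remark 2.2.** Let $K(x)$ be proportional to $(1-4x^2)^{\mu-1/2}$ on $(-\frac12,\frac12)$, with $\mu\ge\frac12$. Then $\omega(t)=ct^{-\mu}J_\mu(t/2)$ for $t>0$. The Weber–Schafheitlin formula (Watson, 1944, §13.41) states that

$$\int_0^\infty J_\mu^2(t)t^{-z}dt=\frac{\Gamma(z)\,\Gamma(\mu+\frac{1-z}2)}{2^z\,\Gamma(\frac{1+z}2)^2\,\Gamma(\mu+\frac{1+z}2)},\qquad0<\operatorname{Re}z<2\mu+1 .$$

The right side is nonzero at $z=2\mu-i\tau$, so all these kernels satisfy (2.1).

## 3. Corollaries

Let $X_t=G(Y_t)$, where $G$ is a Borel function and $(Y_t)$ is stationary with covariance function $\gamma$ and a smooth marginal density $\varphi$. Denote by $g_i$ the density of the image of the signed measure $\varphi^{(i)}(y)\,dy$ under $G$. If $G$ is the identity, then $g_i=f^{(i)}$. Put

$$v_{i,n}=\frac1{i!\,n^2}\sum_{s,t=1}^n\gamma(s-t)^i\ge0,$$

so that $v_{1,n}=\operatorname{Var}(\bar Y_n)$.

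We begin with the moving average

$$Y_t=\sum_{k\ge0}a_k\zeta_{t-k},\tag{3.1}$$

in which infinitely many $a_k$ are nonzero. The $\zeta_t$ are i.i.d. with mean 0 and variance 1, have a density, and satisfy $|Ee^{iu\zeta_0}|\le C(1+|u|)^{-\delta}$ for some $\delta>0$.

**Corollary 1.** *Let $Y_t$ be as in (3.1), and suppose that for some $\alpha\in(2,4)$*

$$E|\zeta_0|^\alpha<\infty,\qquad a_k=O(k^{-2/\alpha}).\tag{3.2}$$

*Let $G$ be any Borel function such that $X_0$ has a density $f\in L^s$ for some $s>2$. Then all $g_i$ exist and belong to $L^2$. For any fixed integer $N\ge\alpha/(4-\alpha)$, relation (1.4) holds for every kernel of bounded variation, with*

$$w_n=\sum_{i=1}^Nv_{i,n}\|g_i\|^2 .$$

If $a_k\sim ck^{-(1+\theta)/2}$ with $0<\theta<1$, we may take $\alpha=4/(1+\theta)$. In that case $w_n\sim\operatorname{Var}(\bar Y_n)\|g_1\|^2$ whenever $g_1\ne0$. The gain over Corollary 1 of Mielniczuk (1997) is that $G$ is arbitrary. For the identity map, that corollary gives the strict form under three moments, and ours does not supersede it.

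The proof adapts the martingale expansion of Ho and Hsing (1996, 1997); see also Wu (2003). We bound its remainder in total variation, a norm that $G$ cannot increase. We also use the following theorem of Bobkov (2019). A sum of $q+1$ independent variables with densities of bounded variation has an absolutely continuous density $h$ with $\int|h'/h|^qh<\infty$.

**Proof.** *Step 1: smoothness.* Let $\mathcal H=L^2((1+y^2)dy)$. Then

$$\|h\|_{L^1}\le C\|h\|_{\mathcal H},\qquad\|h(\cdot-x)\|_{\mathcal H}\le(1+|x|)\|h\|_{\mathcal H}.$$

Let $\varphi_k$ be the density of $\sum_{l<k}a_l\zeta_{-l}$, with $\varphi_\infty=\varphi$. Given $D$, choose $k_0$ so that at least $1+(D+1)/\delta$ of the $a_l$ with $l<k_0$ are nonzero. By the product rule, the Fourier transform of $\varphi_{k_0}$ and its first derivative are $O((1+|u|)^{-D-1})$. The same holds uniformly for $k_0\le k\le\infty$, because the additional factor and its derivative are bounded. Parseval's identity gives

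$$\sup_{k_0\le k\le\infty}\|\varphi_k^{(d)}\|_{\mathcal H}<\infty,\qquad0\le d\le D.\tag{3.3}$$

Fix $k_0$ corresponding to $D=N+3$.

By the same argument, any sum of sufficiently many nonzero terms of (3.1) has a density of bounded variation. Fix $i$ and $q$. By Bobkov's theorem, $Y_0$ is a sum of independent variables $Z_1,\dots,Z_i$ and an independent remainder, where each $Z_l$ has a score $\chi_l$ (the logarithmic derivative of its density) with $E|\chi_l(Z_l)|^q<\infty$. Differentiating each of these $i$ convolution factors once gives

$$\varphi^{(i)}=\psi_i\varphi,\qquad\psi_i(Y_0)=E\{\chi_1(Z_1)\cdots\chi_i(Z_i)\mid Y_0\}.$$

Thus $\psi_i(Y_0)$ has moments of all orders. It follows that $g_i=f\bar\psi_i$, where $\bar\psi_i(X_0)=E\{\psi_i(Y_0)\mid X_0\}$. Since $Ef(X_0)^{s-1}<\infty$ and $s-1>1$, Hölder's inequality gives

$$\|g_i\|^2=E\{f(X_0)\bar\psi_i(X_0)^2\}<\infty.$$

*Step 2: expansion of conditional densities.* Let $\mathcal F_t=\sigma(\zeta_l:l\le t)$. The following quantities depend on $t$, which we display as a last subscript only when needed:

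$$x_k=a_k\zeta_{t-k},\qquad W_k=\sum_{l\ge k}x_l,\qquad e_{i,k}=\sum_{k\le l_1<\dots<l_i}x_{l_1}\cdots x_{l_i},\qquad e_{0,k}=1 .$$

For $k\ge k_0$, the conditional density of $Y_t$ given $\mathcal F_{t-k}$ is $\pi_k=\varphi_k(\cdot-W_k)$. Put

$$\Psi_{m,k}=\pi_k-\sum_{i=0}^{m-1}(-1)^ie_{i,k}\varphi^{(i)},\qquad S_k=\pi_k-\pi_{k+1}+x_k\pi_{k+1}' .$$

Since $e_{i,k}-e_{i,k+1}=x_ke_{i-1,k+1}$, we have

$$\Psi_{m,k}-\Psi_{m,k+1}=S_k-x_k\Psi'_{m-1,k+1},\qquad m\ge1.\tag{3.4}$$

For $d\le N+1$, (3.3) gives

$$\|\varphi_k^{(d)}(\cdot-x)-\varphi_k^{(d)}+x\varphi_k^{(d+1)}\|_{\mathcal H}\le C\min(|x|,x^2).$$

Here we use Taylor's formula for $|x|\le1$ and the triangle inequality otherwise. Setting $x=x_k$ and averaging yields $\|\varphi^{(d)}_{k+1}-\varphi_k^{(d)}\|_{\mathcal H}\le Ca_k^2$.

Now $S_k$ is the translate by $W_{k+1}$ of $\varphi_k(\cdot-x_k)-\varphi_{k+1}+x_k\varphi'_{k+1}$. With $z_k=\min(|x_k|,x_k^2)+a_k^2$, it follows that

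$$\|S_k\|_{L^1}\le Cz_k,\qquad\|S_k^{(d)}\|_{\mathcal H}\le C(1+|W_{k+1}|)z_k\quad(d\le N).\tag{3.5}$$

Since $\min(x^2,x^4)\le|x|^\alpha$, (3.2) gives $Ez_k^2\le Ck^{-2}$. Also, $z_k$ is independent of $W_{k+1}$.

Let $A_k=\sum_{l\ge k}a_l^2$. We claim that

$$E\|\Psi_{m,k}^{(d)}\|_{\mathcal H}^2\le C(k^{-1}+A_k^m),\qquad m+d\le N+1.\tag{3.6}$$

For $m=0$ this follows from (3.3). For $m\ge1$, the sequence $(\Psi_{m,k}^{(d)})_k$ is a centred, square integrable reverse martingale in $\mathcal H$. It tends to zero in mean square, because $\bigcap_k\mathcal F_{t-k}$ is trivial. Its increments are orthogonal, so (3.4), (3.5) and induction on $m$ bound the left side of (3.6) by

$$C\sum_{l\ge k}\{l^{-2}+a_l^2(l^{-1}+A_l^{m-1})\}\le C(k^{-1}+A_k^m).$$

This proves the claim. By the choice of $N$, we have $A_k^N=O(1/k)$.

Put $R_{k,t}=\Psi_{N+1,k,t}-\Psi_{N+1,k+1,t}$. This variable is $\mathcal F_{t-k}$-measurable and has zero conditional mean given $\mathcal F_{t-k-1}$. We show that

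$$\Gamma:=\sum_{k\ge k_0}\|R_{k,k}\|_{L^1}\quad\text{satisfies}\quad E\Gamma^2<\infty.\tag{3.7}$$

When $t=k$ we have $x_k=a_k\zeta_0$. Splitting the sum at $k=|\zeta_0|^{\alpha/2}$ and using $2<\alpha<4$ gives

$$\sum_k\min(|a_k\zeta_0|,a_k^2\zeta_0^2)\le C(1+|\zeta_0|^{\alpha/2}).$$

The right side is square integrable, which deals with the terms $S_k$ in (3.4). By (3.6) and independence, the other terms contribute a variable whose root mean square is at most $C\sum_k|a_k|k^{-1/2}<\infty$. This proves (3.7).

*Step 3: verification of* Q2. For finite signed measures, identified with their densities when these exist, define

$$\langle\mu,\mu'\rangle_u=\iint\Big(1-\frac{|G(y)-G(y')|}u\Big)_+\mu(dy)\mu'(dy').$$

This form equals $u^{-1}\int\mu\{x<G\le x+u\}\,\mu'\{x<G\le x+u\}\,dx$, so it is positive semidefinite. Its seminorm $\|\mu\|_u$ is at most the total variation of $\mu$.

If $\mu\ll\varphi(y)dy$, then $\|\mu\|_u\to0$ as $u\to0$, because $X_0$ has no atoms. This applies to $\varphi^{(i)}$ by Step 1. It applies almost surely to $\pi_k$, since $E\pi_k=\varphi$, and hence to $R_{k,t}$. Because $g_i\in L^2$, we also have

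$$\|\varphi^{(i)}\|_u^2=u\{\|g_i\|^2+o(1)\},\qquad\sup_y|\langle\delta_y,\varphi^{(i)}\rangle_u|\le\sup_x\int_{x-u}^{x+u}|g_i|=o(u^{1/2}).\tag{3.8}$$

Expanding the square gives

$$\frac1nE\Big\|\sum_{t=1}^n(\delta_{Y_t}-\varphi)\Big\|_u^2=1-\|\varphi\|_u^2+Q_n(u).\tag{3.9}$$

Take $k=k_0$, and write the sum in (3.9) as $U_1+U_2+U_3$, where

$$U_1=\sum_{t=1}^n(\delta_{Y_t}-\pi_{k,t}),\qquad U_2=\sum_{i=1}^N(-1)^i\mathcal E_i\varphi^{(i)},\qquad U_3=\sum_{t=1}^n\sum_{l\ge k}R_{l,t},$$

and $\mathcal E_i=\sum_{t=1}^ne_{i,k,t}$.

The summands $\xi_t$ of $U_1$ are $\mathcal F_t$-measurable and centred given $\mathcal F_{t-k}$. They are therefore orthogonal at lags of at least $k$. Bounded convergence gives $E\|\xi_0\|_u^2\to1$ and $E\langle\xi_0,\xi_j\rangle_u\to P(X_0=X_j)$. For $j\ge1$ this probability is zero. Indeed, $(Y_0,Y_j)$ has a density because $\zeta_0$ has one, and so its law is absolutely continuous with respect to $\varphi\otimes\varphi$. Using also (3.8), we obtain

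$$E\|U_1\|_u^2=n\{1+o(1)\},\qquad E\langle U_1,\varphi^{(i)}\rangle_u^2=o(nu).\tag{3.10}$$

The variables $\mathcal E_i$ are multilinear forms of different degrees, so they are uncorrelated. Comparing the expansion of $\gamma(j)^i=(\sum_la_la_{l+j})^i$ with its terms having distinct indices gives

$$E(e_{i,0,0}\,e_{i,0,j})=\frac{\gamma(j)^i}{i!}+O\Big(\sum_la_l^2a_{l+j}^2\Big),\qquad j\ge0.$$

The error is summable in $j$. Moreover, the variables $e_{i,0,t}-e_{i,k,t}$ are orthogonal at lags of at least $k$. Hence

$$(E\mathcal E_i^2)^{1/2}=nv_{i,n}^{1/2}+O(n^{1/2}).$$

Terms of $U_2$ with $g_i=0$ have zero seminorm and may be dropped. For the remaining terms, $v_{i,n}=O(w_n)$. Thus (3.8), (3.10) and the Cauchy–Schwarz inequality give

$$\frac1nE\|U_2\|_u^2=nuw_n+o(1+nuw_n),\qquad\frac1nE\langle U_1,U_2\rangle_u=o(1+nuw_n).\tag{3.11}$$

In $U_3$, group the terms according to the value of $j=t-l$. Different groups are orthogonal. Let $\Gamma_u=\sum_{l\ge k}\|R_{l,l}\|_u\le\Gamma$. By stationarity,

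$$E\|U_3\|_u^2\le\sum_jE\Big(\sum_{l\ge k:\ 1\le l+j\le n}\|R_{l,l}\|_u\Big)^2\le nE\Gamma_u^2 .$$

The last inequality holds because each inner sum is at most $\Gamma_u$, and each $l$ occurs for exactly $n$ values of $j$. By (3.7) and dominated convergence, $E\Gamma_u^2\to0$. So $U_3$ and its cross products contribute $o(1+nuw_n)$ to (3.9).

Together with (3.10) and (3.11), this proves Q2. Theorem 1(b) completes the proof. □

The order $4/(1+\theta)$ cannot be lowered. The same boundary appears in the work of Surgailis (2004) on stable limits for sums of a fixed bounded function of a moving average.

**Proposition 1.** *Let $0<\theta<1$ and $a_k=(k+1)^{-(1+\theta)/2}$. There are innovations as in (3.1), with finite moments of every order below $4/(1+\theta)$, and an increasing $G$ for which $X_0$ is uniform on $(0,1)$, with the following property. Along some sequence $(n_i,b_i)$ with $b_i\to0$ and $n_ib_i\to\infty$, the integrated variance of $\hat f_n$ is bounded away from zero for every nonnegative kernel. For such kernels (1.4) fails for every sequence $w_n$.*

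**Proof.** Put $\beta=(1+\theta)/2$. For rapidly increasing integers $n_i\ge3^i$, let

$$q_i=i/n_i^2,\qquad M_i=\log n_i,\qquad y_i=3M_i(2n_i)^\beta .$$

Define

$$\zeta_t=Z_t+\sum_iy_i(B_{i,t}-q_i),$$

where $Z_t$ is standard normal, $B_{i,t}$ is Bernoulli with mean $q_i$, and all these variables are independent. For $1\le\alpha<2/\beta$ we have $\sum_iy_iq_i^{1/\alpha}<\infty$, so the required moments are finite. The normal component provides the required smoothness. Let $G$ be the distribution function of $Y_0$. Rescaling $\zeta_t$ to unit variance does not change $X_t$, so we omit it.

Fix $i$ and drop it from $n_i,q_i,M_i,y_i$. Write

$$Y_t=T_t+U_t,\qquad T_t=y\sum_{k<2n}a_k(B_{i,t-k}-q).$$

The variable $U_t$ is a sum of three parts.

- The normal component together with the levels below $i$ is sub-Gaussian, with a parameter determined by $n_1,\dots,n_{i-1}$. We choose $n_i$ so large that its modulus reaches $M/3$ with probability at most $1/n$.
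- The levels above $i$ have total variance at most $C/n$, provided that $y_l^2q_l\le2^{-l}/n_{l-1}$ for all $l\ge2$. We can arrange this because $\beta<1$.
- The rest of level $i$ has variance at most $y^2q\sum_{k\ge2n}a_k^2\le CM^2nq$.

Since $nq=i/n\ge1/n$, it follows that $P(|U_t|\ge M)\le Cnq$. Also, $T_t\le0$ unless one of $2n$ Bernoulli variables equals 1. Therefore

$$b:=P(Y_0>M)\le Cnq.$$

Let $A$ be the event that $B_{i,l}=1$ for some $-n<l\le0$, so that $P(A)\sim nq$. For $1\le t\le n$, the variable $U_t$ is independent of $A$. On $A$ we have $T_t\ge3M-CMnq\ge2M$ when $i$ is large. Hence $P(Y_t>M\mid A)\ge\frac12$. In particular $b\asymp i/n$, so $b\to0$ and $nb\to\infty$.

Let $J=[1-3b/2,\,1+b/2]$. Since $Y_t>M$ means $X_t>1-b$, we have $E(\int_J\hat f_n\mid A)\ge\frac12$. By the Cauchy–Schwarz inequality and the bound $0\le E\hat f_n\le1$,

$$\int_J\operatorname{Var}\hat f_n\ge\frac1{2b}E\Big(\int_J\hat f_n\Big)^2-2b\ge\frac{P(A)}{8b}-2b\ge c .$$

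For each fixed bandwidth, the mean ergodic theorem gives $\int\operatorname{Var}\hat f_n\to0$. The same is then true for some bandwidths tending slowly to zero. So (1.4) would force $w_n\to0$, and then contradict the last display. □

Finally, let $(Y_t)$ be a stationary standard Gaussian sequence with $\gamma(j)=L(j)j^{-\theta}$, where $0<\theta<1$ and $L$ is slowly varying and ultimately positive. Here $\varphi^{(i)}=(-1)^i\mathrm{He}_i\,\varphi$, with $\mathrm{He}_i$ the Hermite polynomials. So $g_i\in L^1$ exists as soon as $X_0$ has a density. Let $m$ be the least $i\ge1$ with $g_i\ne0$. This is the Hermite rank of the indicators $1\{G\le x\}$ in the sense of Dehling and Taqqu (1989).

**Corollary 2.** *Let $G$ be any Borel function such that $X_0$ has a density $f\in L^2$, and suppose that $m\theta<1$. If $g_m\in L^2$, then (1.4) holds for every kernel, with $w_n=v_{m,n}\|g_m\|^2$. If $g_m\notin L^2$, then (1.4) holds for no kernel and no $w_n=O(v_{m,n})$.*

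**Proof.** Since $\gamma(j)\to0$, we have $|\gamma(j)|<1$ for all $j\ge1$. By Mehler's formula, the density of $(Y_0,Y_j)$ with respect to $\varphi\otimes\varphi$ is

$$\sum_{i\ge0}\frac{\gamma(j)^i}{i!}\,\mathrm{He}_i\otimes\mathrm{He}_i.$$

In particular, $P(X_0=X_j)=0$.

Fix $p>\max(2,1/\theta)$. Hypercontractivity gives $\|\mathrm{He}_i\|_{L^p(\varphi)}^2\le(p-1)^ii!$ (Janson, 1997, Chapter 5). The terms with $i>m$ therefore have total $L^p$ norm $O(|\gamma(j)|^{m+1})$ as $j\to\infty$. Passing from $Y$ to $X$ replaces this relative density by its conditional expectation given $(G(y),G(y'))$ under $\varphi\otimes\varphi$, which is a contraction in $L^p$.

If $g_m\in L^2$, use (2.2) with $g=g_m$ and $\rho(j)=\gamma(j)^m/m!$. By (2.3), $\nu_p(j)=O(|\gamma(j)|^{m+1})$. Since

$$(m+1)\theta>1/p+m\theta(1-1/p),$$

condition B$_p$ holds. Theorem 2 applies, and $v_n\sim v_{m,n}$.

In all cases, orthogonality of the Hermite expansion of $K_b(x-G(\cdot))$ gives

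$$\int\operatorname{Var}\hat f_n\ge v_{m,n}\|K_b*g_m\|^2.$$

If $g_m\notin L^2$, then $\|K_b*g_m\|\to\infty$ by Fatou's lemma, because $K_b*g_m\to g_m$ in $L^1$. Choosing $b\to0$ with $nbv_{m,n}\to\infty$ contradicts (1.4) for any $w_n=O(v_{m,n})$. □

**Remark 3.1.** (a) If $G$ is increasing with a continuously differentiable inverse, then $m=1$ and $g_1=(\varphi\circ G^{-1})'$. The constant $\|g_1\|^2$ is the one in Corollary 2 of Mielniczuk (1997). It should multiply $\operatorname{Var}(\bar Y_n)$ rather than $\operatorname{Var}(\bar X_n)$ as stated there, as the example $G(y)=2y$ shows.

(b) The first-order form can hold when the strict form is false. Let $G'(y)=(1+y^4)e^{-y^2}$. Then $\|f\|^2=\int\varphi^2/G'$ and $\|g_1\|^2=\int y^2\varphi^2/G'$ are finite, so Corollary 2 applies. However, whenever $\gamma(j)>0$,

$$\int f_j(x,x)\,dx=\frac1{2\pi\sqrt{1-\gamma(j)^2}}\int\frac{\exp\{-y^2/(1+\gamma(j))\}}{G'(y)}\,dy=\infty.$$

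For $K\ge0$ and each large $n$, (2.5) and Fatou's lemma give $\Delta_n(b)\to\infty$ as $b\to0$. Thus (1.3) fails for every $w_n$. The diagonal integrals on which A1, A2 and the expansion of Hall et al. (1995) rest are infinite in this example.
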